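# Online Cache Management Under Link Capacities: A Phase Diagram and a Barrier from Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge caches keep the traffic of a content delivery network within the capacity of its links. We study the online problem of placing whole files when the demands are arbitrary and are seen at the start of each slot, the capacities must hold with certainty, and downloads are costly. The online system has $\alpha$ times the storage and $\beta$ times the link capacity of the offline optimum. Let $\delta=1-1/\alpha-1/\beta$. For $\delta>0$, a dual ascent rule is $1/\delta$-competitive in every network with fixed routes.

For one cache and one link, with unit files, offline storage $k$ and fixed $\alpha,\beta>1$, we find the phase diagram. As $\delta$ is positive, zero or negative, the optimal randomized ratio against an oblivious adversary is $\Theta(1)$, $\Theta(\log k)$ or $\Theta(k)$. The deterministic ratio is $(1+o(1))/\delta$, $k^{\Theta(1)}$ or $2^{\Theta(k)}$.

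In the same model, suppose that a slot requests at most a constant number $\ell$ of files. Then $O(k^{1-1/\ell}\log k)$ is achievable, but for $\delta<0$ and large enough $\ell$ no polylogarithmic ratio is. A ratio of $k^{o(1)}$ for all fixed $\ell$ and $\alpha>1$, at $\beta=1$, would rule out constant-query binary linear locally decodable codes of polynomial length.

## I. Introduction

A content delivery network (CDN) stores popular files near its users and reroutes all other requests to a root server. Eviction rules such as LRU limit the total number of rerouted requests. Links, however, are dimensioned for peak traffic, and a cache with a good average hit rate can still overload them.

Thomdapu, Katiyar and Rajawat [1] therefore pose content placement as an integer program, with a storage constraint and a link constraint in every time slot. They seek an online solution for arbitrary demands. Their dual ascent guarantee concerns a relaxation that drops the storage constraint and meets the demands only on average. Placements are then obtained by heuristic rounding, and the network is assumed to be over-provisioned.

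This leaves open how well the integer problem can be solved online, and how much over-provisioning it needs. We show that both answers depend on the sign of $\delta=1-1/\alpha-1/\beta$. When the sign is negative, the obstacle is the existence of certain error-correcting codes.

### A. Contributions

Throughout, the demands of a slot are seen before its placement is chosen, and capacities must hold with probability one.

1. For $\delta>0$, dual ascent is $1/\delta$-competitive for any number of caches with fixed routes, arbitrary file sizes and download costs, and convex link costs compared at equal utilization (Theorem 1).
2. For one cache, one link and unit files, we determine the order of the optimal randomized ratio for all fixed $\alpha,\beta>1$. We do the same for the deterministic ratio when $\delta>0$, and for its logarithm when $\delta\le0$ (Theorem 2). In particular, $1/\delta$ is asymptotically exact.
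3. In that model, with a constant number of files per slot, any $\alpha>1$ gives a sublinear randomized ratio. For $\delta<0$ the ratio is nevertheless superpolylogarithmic once that constant is large enough (Theorem 3).
4. Every $q$-query binary linear locally decodable code (LDC) gives a lower bound proportional to its dimension. It uses $q$ files per slot and applies when $\alpha$ and $\beta$ are close enough to one (Theorem 4).

The upper bounds for $\delta<0$ are not computationally efficient.

### B. Related work

With $\alpha$ times the storage, LRU makes at most $\alpha/(\alpha-1)$ times the optimal number of misses [2]. Our condition $\delta>0$ reads $\beta>\alpha/(\alpha-1)$, so the same factor governs the traffic in each single slot. Algorithm 1 combines the Landlord eviction rule [3] with rent-or-buy admission, as in caching with penalties [4]. The convex costs in [5] apply to total miss counts, rather than to traffic per slot. For $\delta\ge0$, our randomized bounds use the exponential prices and rounding of [6], [7] and the random-request adversary of [8].

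Bhattacharya et al. [9] chase *fractional* packing and covering constraints with a logarithmic ratio under any constant augmentation. Our lower bounds show that whole files behave very differently.

The closest integral problem is Feuerstein's [10], in which the cache must hold one of $\ell$ requested files. Without augmentation, Hwang [11] recently improved the ratio $O(k^3\log\ell)$ of [12] to $(k+1)\ln(2k\ell)$. Our results cover this problem with augmentation (Sec. V-B). The algorithms in Appendix F-A follow and resample weights as in [11], [13]. Bienkowski, Jeż and Schmidt [14] use a code of large distance to prove an $\Omega(k)$ bound for generalized $k$-server. Their adversary excludes one configuration at a time, which relies on the absence of spare storage.

The local codes that we use come from Grolmusz [15], Yekhanin [16] and Efremenko [17]. The exponent $1-1/\ell$ comes from the sampling argument of Katz and Trevisan [18]. We know of no earlier link between LDCs and competitive caching.

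The remaining sections are arranged as follows. Sec. II gives the model and Sec. III the dual ascent algorithm. Sec. IV builds adversaries from codes, Sec. V states the resulting ratios, and Sec. VI concludes. Proofs are in the appendices.

**Notation:** We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $v(U)=\sum_{j\in U}v_j$. The complement of $S$ is $S^c$, and $\mathbb F_Q$ is the field with $Q$ elements. Asymptotics are for $k\to\infty$ with $\alpha,\beta$ fixed.

## II. System Model and Problem Formulation

### A. Network setup

Cache $i$ has storage $M_i$, and file $f$ has size $s_f>0$. An *item* is a pair $j=(i,f)$, and downloading it costs $w_j>0$. A placement is a set of items. There are finitely many items and links.

In slot $t$, an uncached item $j$ puts a load $a_{ej}(t)\ge0$ on link $e$. This covers any topology with fixed routes, including a root link shared by all caches. Under placement $S$, link $e$ carries
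$$y_e(t,S)=\sum_{j\notin S}a_{ej}(t).$$
The link has a capacity $C_e\in(0,\infty]$ and a cost function $\varphi_e\ge0$ on $[0,C_e]$. We assume the following.

**A0.** Each $\varphi_e$ is convex and nondecreasing, and is finite and differentiable on $[0,C_e)$.

Zero costs, quadratic costs and the Kleinrock delay $y/(C_e-y)$ all satisfy (**A0**).

### B. Content placement problem

All caches start empty. A schedule $S=(S_t)$ has download cost and link cost
$$D(S)=\sum_t w(S_t\setminus S_{t-1}),\qquad J_\beta(S)=\sum_{t,e}\varphi_e\big(y_e(t,S_t)/\beta\big).$$
An offline schedule $O=(O_t)$ must respect the limits $M_i$ and $C_e$ in every slot. It pays $D(O)+J_1(O)$.

**A1.** The input admits an offline schedule of finite cost.

An online algorithm chooses $S_t$ after seeing the loads of slot $t$. It must respect the limits $\alpha M_i$ and $\beta C_e$, and it pays $D(S)+J_\beta(S)$. Put
$$\theta=1-1/\beta,\qquad \delta=\theta-1/\alpha .$$

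The per-file costs of [1] are affine in the placement. When rerouting is dearer than local service, they amount to one more link with infinite capacity and linear cost.

We depart from [1] in three ways. Downloads, which [1] measures only experimentally, are part of the objective. The current demands are visible, as a hard capacity requires. Finally, the cache-side rate limit is omitted: under the total-capacity assumption of [1], any overflow fits on the root link.

### C. The unit model

The *unit model* has one cache, unit sizes, unit download costs, and one link of capacity $C$ with $\varphi=0$. The load of file $f$ is its demand $d_{tf}$. The offline cache holds $k$ files and needs $d_t(O_t^c)\le C$. The online cache holds $K=\lceil\alpha k\rceil$ files and needs $d_t(S_t^c)\le\beta C$.

An algorithm is $R$-competitive if $\mathbb E[D(S)]\le R\cdot\mathrm{OPT}+c$ on every input fixed in advance, where $c$ does not depend on the demands. Let $R^{\rm det}$ and $R^{\rm rand}$ be the optimal ratios over libraries of arbitrary size. Let $R^{\rm rand}_\ell$ be the optimal randomized ratio when each slot has at most $\ell$ files with positive demand.

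## III. Content Placement via Dual Ascent

The algorithm keeps a price $\lambda_j\in[0,w_j]$ for each item and a working placement $X$. Initially the prices are zero and $X$ is empty.

**Algorithm 1** (one slot). Set a clock $\tau=0$, and repeat the following steps until $\tau=1$.

1. Let $U=X^c$ and $y_e=y_e(t,X)$.
2. If $y_e\ge\beta C_e$ for some $e$, choose one such $e$, put $v_j=a_{ej}(t)$, and freeze the clock. Otherwise record $X$ as a candidate, put $v_j=\sum_e\varphi_e'(y_e/\beta)\,a_{ej}(t)$, and run the clock at unit rate.
3. Raise each $\lambda_j$, $j\in U$, at rate $v_j$, until one of them reaches $w_j$ or $\tau=1$. Add to $X$ the items of $U$ with $\lambda_j=w_j$.
4. While the items of $X$ at some cache $i$ exceed $\alpha M_i$, lower their prices at rates $s_f$. Remove an item from $X$ when its price reaches zero.

Serve the slot with a candidate of least link cost.

**Theorem 1.** *Under (**A0**)–(**A1**) and for $\delta>0$, Algorithm 1 terminates in every slot and respects the online limits. For every offline schedule $O$,*
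$$\delta\,D(S)+J_\beta(S)\le D(O)+J_1(O).$$

The proof is in Appendix A. Intuitively, more than a fraction $\theta$ of the traffic on an overloaded link belongs to items that the optimum holds. Less than a fraction $1/\alpha$ of an overfull cache belongs to such items. Their prices therefore drift upward at relative rate $\delta$, and the optimum must pay for this drift.

## IV. Lower Bounds from Codes

This section and the next concern the unit model.

A *probe* of a nonempty set $V$ is a slot in which each file of $V$ has demand slightly above $\beta C/|V|$, and no other file is requested. The online cache must then hold a file of $V$. If the excess is small enough, every set $O$ with $|O\cap V|>\theta|V|$ is feasible offline.

An oblivious adversary cannot see which files the algorithm lacks. Instead, it hides a codeword in the offline cache, reveals the message one symbol at a time, and issues all the probes that the new symbol makes safe.

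Fix $0<\gamma\le(1-\theta)/3$ and a prime power $Q\ge\gamma^{-3}$. A *$\gamma$-local code with parameters $(Q,n,r,m)$* is a map $c:\mathbb F_Q^r\to\mathbb F_Q^n$, together with partitions $\mathcal P_1,\dots,\mathcal P_r$ of $[n]$ into blocks of size $m$, such that
$$b_j\ne b'_j\ \Longrightarrow\ c(b),\,c(b')\text{ agree on at most }2\gamma^3m\text{ coordinates of each block of }\mathcal P_j.$$

Such a code defines a *group* $G=[n]\times\mathbb F_Q^2$ of $g=nQ^2$ files. Choose $H\subseteq\mathbb F_Q$ of density $\rho\in[\theta+2\gamma,\theta+3\gamma]$, and put
$$O(b)=\{(i,x,y)\in G:\ x\,c_i(b)+y\in H\}.$$
Then $|O(b)|=\rho g$.

*Round $j$* for the message $b$ treats each block $B\in\mathcal P_j$ in turn. It probes every nonempty $V\subseteq B\times\mathbb F_Q^2$ such that
$$|V\cap O(b')|>\theta|V|\quad\text{for all }b'\text{ with }b'_j=b_j.$$
The round depends only on $b_j$. Each of its slots requests at most $mQ^2$ files, and $O(b)$ is feasible throughout.

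**Lemma 1.** *Let $b_j$ be uniform and independent of the past. Suppose that a deterministic algorithm lacks $u$ files of $G$ at the start of round $j$. Conditionally on the past, its expected number of downloads from $G$ during the round is at least $\frac\gamma2(u-\gamma g)$.*

**Lemma 2.** *There are $\gamma$-local codes with the following parameters.*

*(a) Any $n$ and any prime power $Q\ge\gamma^{-3}$, with $m=n$ and $r=\lfloor\gamma^3n/(3\ln Q)\rfloor$.*

*(b) Any $a\ge1$ and any such $Q$, with $n=Q^a$, $m=Q$ and $r=\binom{d+a-1}{a-1}$, where $d=\lfloor2\gamma^3Q\rfloor$.*

*(c) Some $Q,m$ that depend only on $\gamma$, and any large $a$, with $n=m^a$ and $r\ge\exp(\Omega(\ln^2a/\ln\ln a))$.*

**Lemma 3.** *Let $\alpha,\beta>1$ and $\delta<0$. There is a $\gamma>0$ such that, for all large $k$, every $\gamma$-local code with $nQ^2\le\gamma k$ gives $R^{\rm rand}_{mQ^2}\ge\gamma^2r/2$.*

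These lemmas are proved in Appendices B, C and D.

## V. Optimal Competitive Ratios

### A. The phase diagram

**Theorem 2.** *In the unit model with fixed $\alpha,\beta>1$, the optimal ratios are as follows.*

| | $R^{\rm det}$ | $R^{\rm rand}$ |
|---|---|---|
| $\delta>0$ | $(1+o(1))/\delta$ | between $\frac{1-o(1)}{8\theta}\ln(1+\frac\theta\delta)$ and $\frac4\theta\ln(1+\frac\theta\delta)$ |
| $\delta=0$ | $\Omega((k/\log k)^{1/3})$ and $O(k)$ | $\Theta(\log k)$ |
| $\delta<0$ | $2^{\Theta(k)}$ | $\Theta(k)$ |

The lower bounds are proved in Appendix E and the upper bounds in Appendix F.

For example, suppose that the storage is doubled. Doubling the link as well gives a randomized ratio of $\Theta(\log k)$. A link factor of $2.01$ gives a constant ratio, while $1.99$ gives a linear one. The lower bounds hold regardless of computing power.

### B. Few files per slot

The inputs behind the $\Omega(k)$ bound are exponentially long and request up to $\Theta(k)$ files at once. The next result shows that small slots help, but that the threshold remains.

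**Theorem 3.** *Consider the unit model.*

*(a) For fixed $\alpha>1$, $\beta\ge1$ and $\ell\ge2$, we have $R^{\rm rand}_\ell=O(k^{1-1/\ell}\log k)$.*

*(b) For fixed $\alpha,\beta>1$ with $\delta<0$, there is a constant $\ell$ such that*
$$R^{\rm rand}_\ell\ge\exp\Big(\Omega\Big(\frac{(\log\log k)^2}{\log\log\log k}\Big)\Big).\tag{1}$$

*(c) For the same $\alpha,\beta$ and every $\varepsilon>0$, there is an $\ell=(\log k)^{O(1/\varepsilon)}$ such that $R_\ell^{\rm rand}\ge k^{1-\varepsilon}$ for large $k$.*

The proof is in Appendix G.

Feuerstein's problem consists of probes with $\beta=1$, so part (a) applies to it. All our hard inputs consist of probes, and every $\alpha$ has some $\beta>1$ with $\delta<0$. Hence (b), (c) and the $\Omega(k)$ bound also apply to that problem, under any constant-factor augmentation of the cache.

The gap between (a) and (b) is tied to a question in coding theory. Call a binary linear code of length $k$ and dimension $r$ *$(q,\mu)$-decodable* if every message bit is the sum of the codeword over each of at least $\mu k$ pairwise disjoint sets of at most $q$ coordinates.

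For fixed $q$, a binary linear LDC that tolerates a constant fraction of errors with constant advantage is $(q,\mu)$-decodable for a constant $\mu>0$ [18], [19]. Repetition and padding extend a code to any larger length and lose at most half of $\mu$.

**Theorem 4.** *Let $q\ge2$ and $1\le\beta<q/(q-1)$. A $(q,\mu)$-decodable code of length $k$ and dimension $r$ gives*
$$R_q^{\rm rand}\ \ge\ \frac r3\Big(\mu-\frac{K-k}{k}\Big).$$

The proof is in Appendix H. The theorem has two consequences.

- Efremenko [17] constructs three-query binary linear LDCs of length $\exp\exp(O(\sqrt{\log r\log\log r}))$. Thus (1) holds already for $\ell=3$, whenever $\beta<3/2$ and $\alpha-1$ is below a positive absolute constant.
- Suppose that $R_\ell^{\rm rand}=k^{o(1)}$ for all fixed $\ell$ and $\alpha>1$, at $\beta=1$. Then no constant-query binary linear LDC has polynomial length. To our knowledge, this statement about codes is still open.

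## VI. Conclusion and Future Scope

Online placement of whole files under hard link capacities has a threshold at $1/\alpha+1/\beta=1$. With more over-provisioning than this, dual ascent attains the asymptotically optimal deterministic ratio. With less, codes force a linear ratio even on randomized algorithms.

Two gaps remain. We have not found the deterministic exponent at $\delta=0$. For constant $\ell$, the bounds in Theorem 3 are far apart, and we have no converse that turns a hard caching input into an LDC.

## Appendix A: Proof of Theorem 1

Fix an offline schedule $O$ of finite cost. Let $P^+$ and $P^-$ be the total rise and the total fall of all prices so far. Let $P_O^+$ and $P_O^-$ be the parts due to items in the current $O_t$.

Over a maximal run of slots in which $j\in O_t$, the net change of $\lambda_j$ is at most $w_j$. Hence
$$P_O^+-P_O^-\le D(O).\tag{2}$$
In step 4, the items being lowered have total size above $\alpha M_i$, and those in $O_t$ have total size at most $M_i$. Therefore $P_O^-\le P^-/\alpha\le P^+/\alpha$.

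Now consider step 3. If the clock is frozen, then $v(U\setminus O_t)\le C_e\le v(U)/\beta$. So $v(U\cap O_t)\ge\theta v(U)$.

If the clock runs, let $J=\sum_e\varphi_e(y_e/\beta)$ and $J^*=\sum_e\varphi_e(y_e(t,O_t))$. By (**A0**),
$$J^*\ge J+\sum_e\varphi_e'(y_e/\beta)\big(y_e(t,O_t)-y_e/\beta\big)\ge J+v(U\setminus O_t)-v(U)/\beta .$$
Equivalently, $v(U\cap O_t)\ge\theta v(U)+J-J^*$.

Integrating over all steps gives $P_O^+\ge\theta P^++\int(J-J^*)\,d\tau$. The clock advances by at most one in each slot. Together with (2), this yields, at every moment,
$$\delta P^++\int J\,d\tau\le D(O)+J_1(O).$$

An item enters $X$ only after its price has risen from $0$ to $w_j$. So the download cost of the trajectory of $X$ is at most $P^+$, which is bounded. Each iteration admits an item or ends the slot, and termination follows.

Every candidate respects the online limits. The sets $S_t$ form a subsequence of the trajectory of $X$, so $D(S)\le P^+$. The chosen candidate costs at most $\int_0^1J\,d\tau$. This proves the bound. ∎

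## Appendix B: Proof of Lemma 1

Fix $B\in\mathcal P_j$. Let $\ell=mQ^2$, and let $U$ be the set of files of $B\times\mathbb F_Q^2$ that are lacking at the start of the round. Suppose that $|U|\ge\gamma\ell$.

Let $\chi_b=\mathbf 1_{O(b)}-\rho$, viewed as a vector on $B\times\mathbb F_Q^2$. For $z\ne z'$, the map $(x,y)\mapsto(xz+y,xz'+y)$ is a bijection of $\mathbb F_Q^2$. So a coordinate $i\in B$ contributes nothing to $\langle\chi_b,\chi_{b'}\rangle$ if $c_i(b)\neq c_i(b')$. Otherwise it contributes $\rho(1-\rho)Q^2$. Consequently
$$\|\chi_b\|^2\le\ell/4,\qquad\langle\chi_b,\chi_{b'}\rangle\le\gamma^3\ell/2\quad\text{if }b_j\ne b'_j .$$

Call $z\in\mathbb F_Q$ *bad* if some message $b'$ with $b'_j=z$ has $|U\cap O(b')|\le(\rho-\gamma)|U|$. Suppose that there are $L\ge1$ bad values, and choose one such message for each. Cauchy–Schwarz, applied to $\mathbf 1_U$ and the sum of their vectors, gives
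$$L^2\gamma^2|U|^2\le|U|\big(L\ell/4+L^2\gamma^3\ell/2\big).$$
Since $|U|\ge\gamma\ell$, we get $L\le1/(2\gamma^3)\le Q/2$. Thus $b_j$ is not bad with probability at least $1/2$.

In that event, suppose that fewer than $\gamma|U|$ files of $U$ are downloaded during the round. Let $V$ be the rest of $U$. Every $b'$ with $b'_j=b_j$ satisfies
$$|V\cap O(b')|>(\rho-2\gamma)|U|\ge\theta|V|.$$
So $V$ is nonempty and is probed. The algorithm holds none of its files during the round, which is a contradiction.

The block therefore contributes at least $\gamma|U|/2$ expected downloads. Blocks with $|U|<\gamma\ell$ contain at most $\gamma g$ lacking files in total. Summing over the other blocks proves the lemma. ∎

## Appendix C: Proof of Lemma 2

*(a)* By the Chernoff bound, a random word agrees with a given word in more than $2\gamma^3n$ places with probability at most $e^{-\gamma^3n/3}$. Greedy selection thus gives at least $e^{\gamma^3n/3}\ge Q^r$ words whose pairwise agreement is at most $2\gamma^3n$. Use a single block.

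*(b)* Since $1\le d<Q$, the homogeneous polynomials of degree $d$ form an $r$-dimensional space of functions on $\mathbb F_Q^a$. Choose points $v_1,\dots,v_r$ at which evaluation is a bijection onto $\mathbb F_Q^r$. These points are nonzero.

Let $c(b)$ be the table of the polynomial that takes the value $b_j$ at $v_j$. Let $\mathcal P_j$ consist of the lines in direction $v_j$. On such a line, $c(b)-c(b')$ is a polynomial in the line parameter $t$, and its coefficient of $t^d$ is $b_j-b'_j$. If this is nonzero, there are at most $d$ zeros.

*(c)* Let $m=p_1p_2$ for distinct primes $p_1,p_2\ge\gamma^{-3}$. We use Grolmusz's theorem [15], in the form used in [17]. It gives $r\ge\exp(\Omega(\ln^2a/\ln\ln a))$ pairs $u_j,v_j\in\mathbb Z_m^{a-1}$ with two properties:

- $\langle u_j,v_j\rangle=0$ for every $j$;
- for $i\ne j$, $\langle u_i,v_j\rangle$ is nonzero, and is $0$ or $1$ modulo each prime.

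Append a coordinate $0$ to each $u_j$ and a coordinate $1$ to each $v_j$. Then every $v_j$ has order $m$.

Take a prime power $Q\equiv1\pmod m$ and an element $\omega\in\mathbb F_Q$ of order $m$. Define $c_z(b)=\sum_ib_i\,\omega^{\langle u_i,z\rangle}$ for $z\in\mathbb Z_m^a$. Let $\mathcal P_j$ consist of the cosets $\{z+tv_j:t\in\mathbb Z_m\}$.

Let $e_1,e_2\in\mathbb Z_m$ have residues $(1,0)$ and $(0,1)$ modulo $(p_1,p_2)$. Put $X=\omega^{te_1}$ and $Y=\omega^{te_2}$. As $t$ varies, $(X,Y)$ runs once through a $p_1\times p_2$ grid. On the coset, $c(b)-c(b')$ has the form
$$(b_j-b'_j)\,\omega^{\langle u_j,z\rangle}+A_1X+A_2Y+A_3XY .$$
If $b_j\ne b_j'$, this is a nonzero multilinear polynomial. It vanishes on at most a fraction $1/p_1+1/p_2\le2\gamma^3$ of the grid. ∎

## Appendix D: Proof of Lemma 3

Since $\alpha\theta<1$, we can choose $\gamma$ with $\alpha(\theta+3\gamma)<(1-\gamma)(1-2\gamma)$.

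Repeating a code preserves $Q$, $r$ and $m$. We may therefore assume that $(1-\gamma)k/\rho\le g\le k/\rho$. Then $O(b)$ fits in the offline cache, and $K\le(1-2\gamma)g$ for large $k$.

Draw a uniform message and play its $r$ rounds. A deterministic algorithm always lacks at least $2\gamma g$ files. By Lemma 1, it pays at least $r\gamma^2g/2$ in expectation. The optimum pays at most $g$. Repeat with independent messages and apply Yao's principle. ∎

## Appendix E: Proof of the Lower Bounds in Theorem 2

### A. Deterministic algorithms

Use $n=K+c$ files, where $1\le c\le k$. In slot $t$, probe a set $U_t$ of $c$ files that the algorithm lacks. Keep in $U_t$ every file of $U_{t-1}$ that it still lacks.

Each slot forces a download, and $|U_t\setminus U_{t-1}|$ is at most the number of downloads in slot $t-1$. So the number of slots and $\sum_{t\ge2}|U_t\setminus U_{t-1}|$ are both at most $D(S)$.

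To bound the optimum, fix $\gamma\in(0,1-\theta]$ and order the files at random. Let $A$ be the first $k-c$ files. Let $B$ be the further files, if any, up to position $\lceil(\theta+\gamma)n\rceil$. Put
$$O_t=\begin{cases}A\cup(B\cap U_t)&\text{if }|(A\cup B)\cap U_t|>\theta c,\\ A\cup U_t&\text{otherwise.}\end{cases}$$
This schedule is feasible. By Hoeffding's inequality for sampling without replacement, the second case has probability at most $e^{-2\gamma^2c}$.

For $t\ge2$, the first case downloads only files of $B\cap(U_t\setminus U_{t-1})$, and the second downloads at most $c$ files. Since $|B|/n\le[\delta+\gamma+O(c/k)]_+$, we obtain
$$\mathrm{OPT}\le k+\Big([\delta+\gamma+O(c/k)]_++c\,e^{-2\gamma^2c}\Big)D(S).$$

For $\delta\ge0$, take $c=\lceil k^{2/3}\ln^{1/3}k\rceil$ and $\gamma=\sqrt{(\ln k)/c}$. This gives
$$R^{\rm det}\ge\frac1{\delta+O((\ln k/k)^{1/3})}.$$
For $\delta<0$, take $\gamma=|\delta|/2$ and let $c$ be a small constant fraction of $k$. The bracket vanishes, and $R^{\rm det}\ge2^{\Omega(k)}$.

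### B. Randomized algorithms

For $\delta<0$, Lemma 2(a) with a constant $Q$ and $n=\lfloor\gamma k/Q^2\rfloor$ has $r=\Omega(k)$. Lemma 3 then gives $R^{\rm rand}=\Omega(k)$.

Now let $\delta\ge0$. Take $\gamma=k^{-0.03}$, a power of two $Q\in[\gamma^{-3},2\gamma^{-3})$, and $n=\lceil k^{0.98}/Q^2\rceil$. Lemma 2(a) gives a group with $g=\Theta(k^{0.98})$ and $r=\Omega(k^{0.71}/\ln k)$. Put
$$p=\lfloor k/(\rho g)\rfloor,\qquad\Delta=\lceil K/g\rceil-p\ge1,\qquad\nu=p+2\Delta=\Theta(k^{0.02}).$$

Use $\nu$ disjoint groups with independent uniform messages. A *call* of a group plays its next $\lceil2/\gamma\rceil$ rounds. When too few rounds remain, the group receives a fresh message. Each message lasts for at least $\sqrt k$ calls. The input calls independent, uniformly random groups.

*Online cost.* Suppose that a call starts with $u$ lacking files in its group and causes $Y$ downloads there. Every round of the call starts with at least $u-Y$ lacking files. Lemma 1 gives $\mathbb EY\ge[u-\mathbb EY-\gamma g]_+$, so $\mathbb EY\ge(u-\gamma g)/2$.

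The algorithm lacks at least $\Delta g$ files in total. A call therefore costs at least $\frac g2(\Delta/\nu-\gamma)=(1-o(1))g\Delta/(2\nu)$ in expectation.

*Offline cost.* End an epoch as soon as $p$ distinct groups have been called in it. The mean length of an epoch is
$$\Lambda=\sum_{i=0}^{p-1}\frac{\nu}{\nu-i}\ \ge\ \nu\ln\Big(1+\frac p{2\Delta+1}\Big),\qquad \Lambda=o(\sqrt k).$$
During an epoch, the offline cache holds the current sets $O(b)$ of these $p$ groups. After the first epoch, at most $\min\{p,2\Delta\}$ of the groups are new. Fresh messages cost at most $\rho g$ per $\sqrt k$ calls, which is negligible.

By Wald's identity and Yao's principle,
$$R^{\rm rand}\ge(1-o(1))\,\frac{\Delta}{2\theta\min\{p,2\Delta\}}\,\ln\Big(1+\frac p{2\Delta+1}\Big).$$

If $\delta=0$, then $\Delta=O(1+\gamma\nu)=O(1)$, and the bound is $\Omega(\log k)$.

If $\delta>0$, then $\Delta\to\infty$ and $p/(2\Delta)\to x=1/(2\alpha\delta)$. The bound tends to
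$$\frac{\max\{1,1/x\}\ln(1+x)}{4\theta}\ \ge\ \frac{\max\{\ln2,\ln(1+x)\}}{4\theta}\ \ge\ \frac{\ln(2+2x)}{8\theta}.$$
Finally, $2+2x=1+\theta/\delta$. ∎

## Appendix F: Proof of the Upper Bounds in Theorem 2

### A. The case $\delta<0$

For $h\ge k$, cut the input greedily into *$h$-phases*. These are maximal runs of slots for which one set of at most $h$ files is feasible at capacity $C$. The cut can be made online.

The union of the offline caches over a completed phase and the next slot has more than $h$ files. Hence
$$\mathrm{OPT}\ge(h+1-k)\times(\text{number of completed phases}).\tag{3}$$

Take $h=K$. Start each phase with weight $\pi(\emptyset)=1$ and no other weight. In slot $t$, process the sets $T$ in order of increasing size. If $d_t(T^c)>\beta C$, remove the weight of $T$. If in addition $|T|<K$, pass a fraction $d_{tf}/d_t(T^c)$ of that weight to $T\cup\{f\}$, for each $f\notin T$. Afterwards, every set of positive weight is feasible online.

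Let $W$ be a set of at most $K$ files that is feasible at capacity $C$ for the whole phase. If $T\subseteq W$ loses its weight, then $T\ne W$, so $|T|<K$. Moreover,
$$d_t(W\setminus T)\ge d_t(T^c)-C\ge\theta\,d_t(T^c).$$
So $\sum_{T\subseteq W}\pi(T)\theta^{-|T|}$ never decreases, and it is always at least one. It follows that the total weight $Z$ is at least $\theta^K$, and that some set has weight at least $(1+1/\theta)^{-K}$.

*Randomized algorithm.* Keep a cache with law $\pi/Z$. Let it follow the weight transfers as a random walk, and resample it from the new law if its weight is discarded. In a slot where $Z$ falls to $Z'$, this happens with probability $1-Z'/Z\le\ln(Z/Z')$.

The cache only grows between resamplings. So a phase costs at most $K(1+K\ln(1/\theta))$ in expectation. By (3), the ratio is $O(k)$.

*Deterministic algorithm.* Start the phase at $\emptyset$. Whenever the current set is infeasible, move to a heaviest set after the update.

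The potential $\sum_T\pi(T)(K+1-|T|)$ starts at $K+1$, and it falls by $\pi(T)$ whenever $T$ loses its weight. Each move thus lowers it by at least $(1+1/\theta)^{-K}$. There are $2^{O(k)}$ moves per phase, each costing at most $K$.

### B. The case $\delta\ge0$

Theorem 1 gives $R^{\rm det}\le1/\delta$ for $\delta>0$. For $\delta=0$, apply it with storage factor $(K+\frac12)/k$. This still allows only $K$ files, and it gives $R^{\rm det}\le(2K+1)/\theta$.

For the randomized bound, note that $K\ge k/\theta$. Put
$$\eta=1-\frac k{\theta(K+1)}\ \ge\ \max\Big\{\frac\delta\theta,\frac1{K+1}\Big\},\qquad L=\ln(1+1/\eta).$$
Keep prices $\lambda_f\in[0,1]$, initially zero, and set $x_f=(1+\eta)(1-e^{-L\lambda_f})\in[0,1]$. In each slot, alternate the following two steps until neither applies.

- While $U=\{f:\lambda_f<1\}$ has $d_t(U)>\beta C$, raise each price in $U$ at rate $d_{tf}$.
- While $\sum_fx_f>K$, lower all positive prices at unit rate.

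Let $N$ be the number of positive prices during a lowering step, so $N\ge K+1$. Integrals below are over the lowering steps. As in Appendix A, we have $P_O^+\ge\theta P^+$. Also $P^-=\int N$ and $P_O^-\le\int k$. By (2),
$$\mathrm{OPT}\ge\theta(P^+-P^-)+\theta\int(N-k/\theta).\tag{4}$$

Since $N-k/\theta\ge\eta N$, the total movement of the prices is finite. If the alternation does not stop, the prices therefore converge, and we take their limit. The limit satisfies $\sum_fx_f\le K$. Some set $U$ with $d_t(U)\le\beta C$ occurs at the end of infinitely many raising steps, so in the limit $x_f=1$ outside $U$.

We have $dx_f/d\lambda_f=L(1+\eta-x_f)$. During lowering, $\sum_fx_f$ therefore falls at rate at most
$$L\big((1+\eta)N-K\big)\le2L(N-k/\theta).$$
Its final value is at most $2L\sum_f\lambda_f=2L(P^+-P^-)$. By (4), the total increase of the $x_f$ is at most $2L\cdot\mathrm{OPT}/\theta$.

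It remains to maintain a random cache of at most $K$ files with marginals $x_f$ [6], [7]. Perform the decreases first, by evictions. To increase $x_f$ by $\xi$, add $f$ to a probability mass $\xi$ of caches that lack it.

The mean size is at most $K$. So while some caches have $K+1$ files, others have fewer than $K$, and one file can be transferred between equal masses of the two kinds. The transfers preserve the marginals and cost at most $\xi$ in total.

Files with $x_f=1$ are cached with certainty, so the link constraint holds. The ratio is at most $4L/\theta$, which gives both upper bounds. ∎

## Appendix G: Proof of Theorem 3

### A. Part (a)

It suffices to treat $\beta=1$. A *clause* of slot $t$ is a set of requested files whose total demand exceeds $C$. It has at most $\ell$ files. A cache is feasible exactly when it meets every clause of the slot.

Use $h$-phases with $h=\lfloor(k+K)/2\rfloor$. By (3), it suffices to serve each phase at expected cost $O(k^{2-1/\ell}\log k)$.

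*Reducing the library.* Call a clause *essential* if it is missed by some set of at most $K$ files that meets all earlier essential clauses of the phase. A cache that meets all essential clauses so far is feasible.

We use the skew two-families theorem [20], as in [12]. It states that if $|A_i|\le K$, $|B_i|\le\ell$, $A_i\cap B_i=\emptyset$, and $A_i\cap B_j\neq\emptyset$ for $j<i$, then there are at most $\binom{K+\ell}\ell$ pairs.

The essential clauses thus involve at most $n_0=\ell\binom{K+\ell}{\ell}$ files. Label these files by $[n_0]$ in order of appearance. We maintain a set of labels, and we cache the files of those labels that have been assigned. From now on, all clauses are essential.

*Patching.* Let $\mathcal W$ be the family of subsets of $[n_0]$ of size at most $h$ that meet all clauses so far. This family shrinks, but it stays nonempty during the phase.

Put $s=\lfloor(K-h)/\ell\rfloor=\Theta(k)$. Call a set *spoiled* if it misses $s+1$ pairwise disjoint clauses.

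Given an unspoiled set $W$ of size at most $h$, scan the clauses of the phase in order, and add all labels of each clause that is still missed. The added clauses are disjoint and are missed by $W$, so the result has at most $K$ labels. The result only grows as new clauses arrive. One choice of $W$ thus costs at most $K$ downloads until it is spoiled.

*Sketches.* Let $Z\subseteq[n_0]$ contain each label independently with probability $p=(s+1)^{-1/\ell}$. The *sketch* of $W$ is the pair $(Z,W\cap Z)$. It is *refuted* if some clause lies in $Z\setminus W$, which can be read from the sketch.

A member of $\mathcal W$ never has a refuted sketch. A spoiled set has one with probability at least $1-(1-p^\ell)^{s+1}\ge1/2$.

For a distribution $\pi$ on $\mathcal W$, let $\sigma_\pi$ be the law of the sketch when $W\sim\pi$ is independent of $Z$. Write $\mathsf H$ for entropy. Listing $W\cap Z$, followed by a stop symbol, shows that
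$$\mathsf H(Z)\le\mathsf H(\sigma_\pi)\le\mathsf H(Z)+(ph+1)\ln(n_0+1).\tag{5}$$

*The algorithm.* At the start of an *epoch*, choose $\pi$ on the current $\mathcal W$ to maximize $\mathsf H(\sigma_\pi)$. The epoch lasts while the spoiled sets have $\pi$-mass at most $1/2$.

Sample $W$ from $\pi$. Whenever it is spoiled, resample it from $\pi$ conditioned on being unspoiled. Epochs depend only on the input, and $W$ always has this conditional law. When the unspoiled mass falls from $z$ to $z'$, a resampling occurs with probability $1-z'/z\le\ln(z/z')$. So an epoch uses at most $1+\ln2$ samples in expectation.

*Counting epochs.* Suppose that an epoch ends within the phase, and let $\pi'$ be the next distribution. The refuted sketches now have mass at least $1/4$ under $\sigma_\pi$ and mass zero under $\sigma_{\pi'}$.

Every mixture of $\pi$ and $\pi'$ was available when $\pi$ was chosen. The derivative of the entropy from $\sigma_\pi$ towards $\sigma_{\pi'}$ is therefore nonpositive. This gives
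$$\mathsf H(\sigma_\pi)\ \ge\ -\sum\sigma_{\pi'}\ln\sigma_\pi\ =\ \mathsf H(\sigma_{\pi'})+\mathrm{KL}(\sigma_{\pi'}\|\sigma_\pi)\ \ge\ \mathsf H(\sigma_{\pi'})+\ln\tfrac43 .$$
By (5), a phase has $O(k^{1-1/\ell}\log k)$ epochs. Each costs $O(k)$ in expectation, as required.

### B. Parts (b) and (c)

Take $\gamma$ from Lemma 3. In each case, let $a$ be the largest integer for which $nQ^2\le\gamma k$.

For (b), use Lemma 2(c). Then $\ell=mQ^2$ is constant and $a=\Theta(\log k)$. Lemma 3 gives (1).

For (c), use Lemma 2(b) with a power of two $Q=\Theta((\ln k)^A)$, where $A=2/\varepsilon$ and, without loss of generality, $\varepsilon\le1$. Then $\ell=Q^3$ and $a\sim\ln k/(A\ln\ln k)$. Moreover,
$$r\ge(d/a)^{a-1}=k^{1-1/A-o(1)}.$$
Lemma 3 gives the claim. ∎

## Appendix H: Proof of Theorem 4

Let $c$ be the code. The files are the pairs $(i,x)\in[k]\times\{0,1\}$. Draw a uniform message $b$, and let $O(b)=\{(i,c_i(b)):i\in[k]\}$.

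Round $j$ has two parts.

- It probes $\{(i,0),(i,1)\}$ for every $i$.
- For each of the disjoint decoding sets $E$ of bit $j$, and each $x\in\{0,1\}^E$ whose parity differs from $b_j$, it probes $\{(i,1-x_i):i\in E\}$.

The round depends only on $b_j$. Every probe has at most $q$ files and meets $O(b)$. Since $\theta q<1$, the set $O(b)$ is feasible. The optimum therefore pays at most $k$ for all $r$ rounds.

Consider a deterministic algorithm at the start of round $j$. Suppose that it holds no file at $n_0$ coordinates and both files at $n_2$ coordinates. Then $n_2\le K-k+n_0$.

Let $Y$ be its number of downloads in the round. The first part forces $Y\ge n_0$.

At least $\mu k-n_2$ decoding sets $E$ avoid the doubled coordinates. For each of them, choose $x\in\{0,1\}^E$ so that the algorithm holds none of the files $(i,1-x_i)$, $i\in E$. With probability $1/2$, the parity of $x$ differs from $b_j$, and one of these files must be downloaded.

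The sets $E$ are disjoint, so $2\,\mathbb EY\ge\mu k-n_2$. Adding the two bounds gives
$$3\,\mathbb EY\ge\mu k-(K-k).$$
Sum over the $r$ rounds, repeat with independent messages, and apply Yao's principle. ∎
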